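# M-STATIONARITY UNDER HÖLDER CALMNESS FOR MATHEMATICAL PROGRAMS WITH SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS: THE SHARP EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with second-order cone complementarity constraints (SOCMPCCs). Ye and Zhou proved that a local minimizer is Mordukhovich (M) stationary if the problem is Clarke calm, that is, if violating the constraints by $\rho$ lowers the objective locally by at most $O(\rho)$. We show that for data with locally Lipschitz derivatives the bound $o(\rho^{1-2^{-(\nu+1)}})$ is enough, even along a single sequence $\rho\downarrow0$. Here $\nu$ counts the cones of dimension at least three in which both complementary vectors vanish. The exponent depends neither on how large these cones are nor on the number of variables. It is sharp for every $\nu$: the statement is false with $O$ in place of $o$. We also find the sharp exponent for data with Hölder continuous derivatives, and prove that a Hölder error bound with an exponent above the threshold is a constraint qualification.

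**Key words.** second-order cone complementarity constraints, M-stationary conditions, Clarke calmness, Hölder calmness, Hölder error bounds, constraint qualifications

## 1. Introduction

This paper concerns the problem

$$\text{(SOCMPCC)}\qquad \min\ f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le0,\quad \mathcal K_i\ni G_i(z)\perp H_i(z)\in\mathcal K_i,\quad i=1,\dots,J.$$

The mappings $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$, $g:\mathbb R^n\to\mathbb R^p$ and $G_i,H_i:\mathbb R^n\to\mathbb R^{m_i}$ are of class $C^1$, and $\mathcal K_i=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m_i-1}\mid x_1\ge\|x_2\|\}$. With $\Omega_i:=\{(x,y)\mid\mathcal K_i\ni x\perp y\in\mathcal K_i\}$, the constraints read $F(z)\in D$, where

$$F:=(h,g,G_1,H_1,\dots,G_J,H_J),\qquad D:=\{0\}^q\times\mathbb R^p_-\times\Omega_1\times\dots\times\Omega_J .$$

A feasible point $z^*$ is *M-stationary* if $\nabla f(z^*)+\nabla F(z^*)\lambda=0$ for some $\lambda$ in the limiting normal cone $N_D(F(z^*))$.

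Ye and Zhou [13] made this condition explicit and proved that it is necessary under Clarke calmness [13, Theorem 5.3]. To describe that hypothesis, put

$$\Delta_\varepsilon(\rho):=\max\{f(z^*)-f(z)\mid \|z-z^*\|\le\varepsilon,\ \operatorname{dist}(F(z),D)\le\rho\}. \tag{1}$$

Clarke calmness says that $\Delta_\varepsilon(\rho)=O(\rho)$ as $\rho\downarrow0$ for some $\varepsilon>0$. It holds at a local minimizer if there is no nonzero abnormal multiplier, or if $F$ is affine and all $m_i\le2$. This is how [13, Theorem 5.7] is obtained.

Later work has taken several routes. Sufficient conditions for a Lipschitzian error bound, and hence for Clarke calmness, were given in [14] and, for general systems, in [1]. Constant rank conditions for SOCMPCC were proposed in [5]; see [6] for a recent account. Gfrerer [4] obtained refined M-stationary conditions for general constraints from the Guignard condition together with a Lipschitzian error bound for the linearized system. Mehlitz [7] obtained M-stationarity under asymptotic regularity, which requires in particular that the cone $\nabla F(z^*)N_D(F(z^*))$ be closed.

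We ask how far the *rate* $O(\rho)$ can be relaxed. In the polyhedral setting this question was studied through $\ell_p$ exact penalties by Yang and Meng [12] and by Meng and Yang [8], the latter also for scalar complementarity constraints. For nonlinear programs with $C^{1,1}$ data, any exponent above $1/2$ yields multipliers. That rule fails for second-order cones, and the right exponent is governed by

$$\nu:=\#\{i\mid m_i\ge3,\ G_i(z^*)=H_i(z^*)=0\}.$$

For $\alpha\in(0,1]$ set

$$\gamma(\nu,\alpha):=1-\frac{\alpha}{(1+\alpha)\,2^{\nu}} . \tag{2}$$

Thus $\gamma(\nu,1)=\frac12,\frac34,\frac78,\dots$ for $\nu=0,1,2,\dots$. Our contributions are the following.

- If the data have $\alpha$-Hölder derivatives and $\liminf_{\rho\downarrow0}\Delta_\varepsilon(\rho)/\rho^{\gamma(\nu,\alpha)}=0$, then $z^*$ is M-stationary, with a directional multiplier for every critical direction (Theorem 4.2).
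- For every $\nu$ and $\alpha$ there is such a problem with $\Delta_\varepsilon(\rho)=O(\rho^{\gamma(\nu,\alpha)})$ at a minimizer that is not M-stationary (Theorem 5.1). Since $\gamma(\nu,\alpha)\to1$ as $\alpha\downarrow0$, some smoothness beyond $C^1$ is needed to lower the exponent at all.
- For constraints with $\alpha$-Hölder derivatives, an error bound with any exponent above $\gamma(\nu,\alpha)$ gives M-stationarity of local minimizers for all $C^1$ objectives (Theorem 4.3).
- The gain is real already for affine data. Theorem 4.2 applies to problems where Clarke calmness, the Lipschitzian error bound for the linearized system and asymptotic regularity all fail (Example 1).

The case $\nu=0$ is essentially contained in the polyhedral theory [2, 8, 12], so the new content concerns $\nu\ge1$. Our proof passes repeatedly to tangent cones along critical directions, an idea taken from [4]. There a Lipschitzian error bound is inherited at each step. Here no such bound is available. Instead we show that at most $\nu$ steps affect the exponent, and that each of them at worst halves its distance from one.

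Section 2 collects the tools. Section 3 treats the linearized problem, and section 4 derives the optimality conditions. Section 5 proves sharpness and gives examples.

Our notation is standard. The Jacobian of $F$ is $\mathcal JF$, and $\nabla F:=\mathcal JF^T$. For $x=(x_1,x_2)$ we write $\hat x:=(x_1,-x_2)$, and $e:=(1,0,\dots,0)$. The $m$-dimensional second-order cone and its complementarity set are $\mathcal K^m$ and $\Omega^m$, or simply $\mathcal K$ and $\Omega$. All norms are Euclidean. A *piecewise polyhedral cone* is a finite union of convex polyhedral cones.

## 2. Preliminaries

### 2.1. Tools from variational analysis

For a closed set $C$ and $y\in C$, let $T_C(y)$ be the contingent cone and $N_C(y)$ the limiting normal cone [9]. Limiting normal cones to Cartesian products are computed factor by factor.

**Proposition 2.1.** *Let $C$ be closed.*

(a) *If $y\in C$, $T=T_C(y)$ and $w\in T$, then $N_T(w)\subset N_T(0)\subset N_C(y)$. In particular, $N_C(y)\subset N_C(0)$ when $C$ is a cone.*

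(b) *Let $C$ be a cone, $A$ a matrix and $\mu\ge0$. If $\langle c,d\rangle+\mu\operatorname{dist}(Ad,C)\ge0$ for all $d$, then $-c\in A^TN_C(0)$.*

Part (a) is [9, Proposition 6.27(a)]. Part (b) is Fermat's rule at $d=0$, combined with the chain rule [9, Theorem 10.6] and the subdifferential of the distance function [9, Example 8.53].

For $\alpha\in(0,1]$, call a $C^1$ mapping $\Psi$ *$\alpha$-smooth at $\bar z$* if

$$\|\Psi(z)-\Psi(\bar z)-\mathcal J\Psi(\bar z)(z-\bar z)\|=O(\|z-\bar z\|^{1+\alpha}).$$

This holds when $\mathcal J\Psi$ is $\alpha$-Hölder near $\bar z$. In particular, $C^2$ mappings are $1$-smooth.

### 2.2. The second-order cone complementarity set

If $x\in\operatorname{bd}\mathcal K\setminus\{0\}$, then $(x,y)\in\Omega$ exactly when $y\in\mathbb R_+\hat x$; cf. [13, Proposition 2.2]. We need the following part of the normal cone formula [13, Proposition 2.4].

**Proposition 2.2.** *Let $x\in\mathcal K$ and $(u,v)\in N_\Omega(x,0)$.*

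- *If $x\in\operatorname{int}\mathcal K$, then $u=0$.*
- *If $x\in\operatorname{bd}\mathcal K\setminus\{0\}$, then $u\in\mathbb R\hat x$, and $u\in\mathbb R_-\hat x$ unless $v\perp\hat x$.*
- *If $x=0$, then $u\in-\mathcal K$ unless $v=0$ or there is $\xi=(1,w)$, $\|w\|=1$, with $v\in\mathbb R_-\xi$ or $v\perp\hat\xi$.*

*Consequently, $v=-e$ implies $u\in-\mathcal K$ and $u\perp x$.*

The tangent cones of $\Omega$ were computed in [14]. We use only their structure and the accuracy with which they approximate $\Omega$, and we prove these directly.

**Lemma 2.3.** *Let $\omega=(x,y)\in\Omega^m$ and $T=T_\Omega(\omega)$. Then $T=\Omega$ if $\omega=0$, and $T$ is piecewise polyhedral if $\omega\ne0$ or $m\le2$. Moreover,*

$$\operatorname{dist}(\omega+w,\Omega)-\operatorname{dist}(w,T)=O(\|w\|^2)\qquad(w\to0).$$

*The left side is zero for small $w$, unless $m\ge3$ and $x$ or $y$ lies in $\operatorname{bd}\mathcal K\setminus\{0\}$.*

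*Proof.* In a closed set containing the origin, a point nearest to $w$ has norm at most $2\|w\|$. So only the parts of $\Omega-\omega$ and $T$ near the origin matter. These parts coincide in three cases:

- $\omega=0$, because $\Omega$ is a closed cone.
- $m\le2$, because $\Omega$ is then piecewise polyhedral.
- $x$ or $y$ is in $\operatorname{int}\mathcal K$, because $\Omega$ agrees near $\omega$ with $\mathbb R^m\times\{0\}$ or $\{0\}\times\mathbb R^m$.

In the remaining case we may assume, by symmetry, that $x\in\operatorname{bd}\mathcal K\setminus\{0\}$. On the open set where $x_2'\neq0$, the mapping

$$\Phi(x',y'):=\Big(x_1'-\|x_2'\|,\ x_2',\ y_1',\ y_2'+y_1'\frac{x_2'}{\|x_2'\|}\Big)$$

is a $C^\infty$ diffeomorphism onto an open set. There $(x',y')\in\Omega$ holds if and only if $\Phi(x',y')$ belongs to the piecewise polyhedral cone

$$Q:=\{(s,\xi,t,\eta)\mid s\ge0,\ t\ge0,\ st=0,\ \eta=0\}.$$

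Hence the local diffeomorphism $w\mapsto\mathcal J\Phi(\omega)^{-1}(\Phi(\omega+w)-\Phi(\omega))$ carries $\Omega-\omega$, near the origin, onto the piecewise polyhedral cone $T':=\mathcal J\Phi(\omega)^{-1}T_Q(\Phi(\omega))$. This mapping and its inverse move a point $w$ by $O(\|w\|^2)$. Applying them to nearest points gives the asserted estimate with $T'$ in place of $T$. That estimate in turn shows $T=T'$. □

Let $\mathcal C_k$ be the family of cones which, after a permutation of coordinates, have the form

$$C=P\times\Gamma,\qquad \Gamma=\Omega^{n_1}\times\dots\times\Omega^{n_l},\qquad 0\le l\le k,\quad n_j\ge3, \tag{3}$$

with $P$ piecewise polyhedral. We call the sets $\Omega^{n_j}$ the *curved factors*. A point of $C$ is *flat* if none of its components $(x,y)$ in a curved factor has $x$ or $y$ in $\operatorname{bd}\mathcal K\setminus\{0\}$. Note that $D\in\mathcal C_J$.

**Corollary 2.4.** *Let $C$ have the form (3), and let $\omega\in C$ vanish in exactly $j$ curved factors. Then $T_C(\omega)\in\mathcal C_j$ and*

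$$\operatorname{dist}(\omega+w,C)-\operatorname{dist}(w,T_C(\omega))=O(\|w\|^2). \tag{4}$$

*If $\omega$ is flat, the left side is zero for small $w$.*

*Proof.* The distance to a product is the Euclidean norm of the vector of distances to the factors. Lemma 2.3 therefore gives (4), and its exact version, with the product of the tangent cones in place of $T_C(\omega)$. The estimate identifies this product with $T_C(\omega)$. □

## 3. Descent in the linearized problem

In this section $C$ has the form (3), $A=(A_P,A_\Gamma)$ is a linear mapping split accordingly, and $c\in\mathbb R^n$. We consider the problem of minimizing $\langle c,d\rangle$ subject to $Ad\in C$.

If $C$ is piecewise polyhedral, the absence of a multiplier yields a feasible descent direction [2]. Curved factors allow one more possibility.

**Lemma 3.1.** *If $-c\notin A^TN_C(0)$, then there is $d$ with $Ad\in C$ such that either $\langle c,d\rangle<0$, or $\langle c,d\rangle=0$ and $A_\Gamma d\ne0$.*

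*Proof.* By Proposition 2.1(b) and homogeneity, there are $d_j$ with $\langle c,d_j\rangle=-1$ and $\operatorname{dist}(Ad_j,C)\to0$. The cone

$$Z:=\{(\langle c,d\rangle,\ A_Pd-w,\ A_\Gamma d)\mid d\in\mathbb R^n,\ w\in P\}$$

is piecewise polyhedral and hence closed. It contains points $(-1,a_j,b_j)$ with $a_j\to0$ and $\operatorname{dist}(b_j,\Gamma)\to0$.

If $(b_j)$ has a bounded subsequence, then $(-1,0,b)\in Z$ for some $b\in\Gamma$. This is the first alternative, and it always occurs when there is no curved factor. Otherwise, divide by $\|b_j\|$ and pass to a subsequence. This gives $(0,0,b)\in Z$ with $b\in\Gamma$ and $\|b\|=1$, which is the second alternative. □

**Definition 3.2.** Let $\theta\in[0,1)$. The triple $(c,A,C)$ has *descent of order $\theta$* if there is $\kappa>0$ such that for every sufficiently small $\rho>0$ some $d$ satisfies

$$\|d\|\le1,\qquad\operatorname{dist}(Ad,C)\le\rho,\qquad\langle c,d\rangle\le-\kappa\rho^\theta . \tag{5}$$

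The next lemma transfers such descent from a linearization to the problem that was linearized.

**Lemma 3.3.** *Let $\varphi$ be a real $C^1$ function and $\Psi$ a $C^1$ mapping with $\Psi(\bar z)\in C$. Put $c=\nabla\varphi(\bar z)$, $A=\mathcal J\Psi(\bar z)$ and $T=T_C(\Psi(\bar z))$. Suppose that $(c,A,T)$ has descent of order $\theta$, and that one of the following holds:*

(a) *$\varphi$ and $\Psi$ are $\alpha$-smooth at $\bar z$, and $\theta':=(1+\alpha\theta)/(1+\alpha)$;*

(b) *$\varphi$ and $\Psi$ are affine, $\Psi(\bar z)$ is flat, and $\theta':=\theta$.*

*Then for each $\varepsilon>0$ there is $\kappa'>0$ such that for every sufficiently small $\rho>0$ some $z$ satisfies*

$$\|z-\bar z\|\le\varepsilon,\qquad \operatorname{dist}(\Psi(z),C)\le\rho,\qquad\varphi(z)\le\varphi(\bar z)-\kappa'\rho^{\theta'} .$$

*Proof.* (a) By (4), the $\alpha$-smoothness of $\Psi$ and $\alpha\le1$, there is $M>0$ such that

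$$\big|\operatorname{dist}(\Psi(\bar z+td),C)-t\operatorname{dist}(Ad,T)\big|\le Mt^{1+\alpha}\quad\text{for }\|d\|\le3\text{ and small }t>0. \tag{6}$$

For small $t$, choose $d$ as in (5) for the cone $T$ and the tolerance $t^\alpha$. Put $z=\bar z+td$. Then $\operatorname{dist}(\Psi(z),C)\le(M+1)t^{1+\alpha}$. Since $\theta<1$, we also have

$$\varphi(z)-\varphi(\bar z)\le-\kappa t^{1+\alpha\theta}+O(t^{1+\alpha})\le-\tfrac\kappa2\,t^{1+\alpha\theta}.$$

Now take $t=(\rho/(M+1))^{1/(1+\alpha)}$.

(b) Fix $0<t\le\min\{1,\varepsilon\}$ so small that $\operatorname{dist}(\Psi(\bar z+td),C)=t\operatorname{dist}(Ad,T)$ whenever $\|d\|\le1$. Choose $d$ as in (5) for the cone $T$. Then $z=\bar z+td$ has the required properties with $\kappa'=t\kappa$. □

We can now prove the main estimate, a quantitative theorem of the alternative.

**Proposition 3.4.** *Let $C\in\mathcal C_k$. Suppose that some $\bar d$ satisfies*

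$$A\bar d\in C,\qquad\langle c,\bar d\rangle\le0,\qquad -c\notin A^TN_C(A\bar d).$$

*Then $(c,A,C)$ has descent of order $1-2^{-k}$.*

*Proof.* We use induction on $k$. The hypotheses are unchanged by positive scaling of $\bar d$, so let $\|\bar d\|\le1/2$. Put $T=T_C(A\bar d)$. By Proposition 2.1(a),

$$-c\notin A^TN_T(0). \tag{7}$$

There are three cases. The first cannot occur when $k=0$, so the argument also starts the induction.

- *Case 1: $A_\Gamma\bar d\ne0$.* By Corollary 2.4, $T\in\mathcal C_{k-1}$. By (7) and the induction hypothesis, applied with the zero direction, $(c,A,T)$ has descent of order $\theta=1-2^{-(k-1)}$. Apply Lemma 3.3(a) to $\varphi=\langle c,\cdot\rangle$ and $\Psi=A$ at $\bar z=\bar d$, with $\alpha=1$ and $\varepsilon=1/2$. Since $\varphi(\bar d)\le0$, the resulting points satisfy (5) with exponent $(1+\theta)/2=1-2^{-k}$.

- *Case 2: $\bar d=0$.* Take $d$ from Lemma 3.1. If $\langle c,d\rangle<0$, then $d/\|d\|$ satisfies (5) for all $\rho\le1$ and every exponent in $[0,1)$. Otherwise $\langle c,d\rangle=0$ and $A_\Gamma d\neq0$. Since $N_C(Ad)\subset N_C(0)$, Case 1 applies with $d$ in place of $\bar d$.

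- *Case 3: $\bar d\neq0$ and $A_\Gamma\bar d=0$.* Now $A\bar d$ is flat and $T\in\mathcal C_k$. By (7) and Case 2, $(c,A,T)$ has descent of order $1-2^{-k}$. Lemma 3.3(b), used at $\bar z=\bar d$ with $\varepsilon=1/2$, gives the same order for $(c,A,C)$. □

## 4. M-stationary conditions

Let $z^*$ be feasible for SOCMPCC, and write

$$c:=\nabla f(z^*),\qquad A:=\mathcal JF(z^*),\qquad T:=T_D(F(z^*)).$$

By Corollary 2.4, $T\in\mathcal C_\nu$. A direction $d$ is *critical* if $Ad\in T$ and $\langle c,d\rangle\le0$. We shall establish the following condition:

$$\text{for every critical }d\text{ there is }\lambda\in N_T(Ad)\text{ with }\nabla f(z^*)+\nabla F(z^*)\lambda=0. \tag{8}$$

Conditions of this directional type are due to Gfrerer [3]. The direction $d=0$ is critical and $N_T(0)\subset N_D(F(z^*))$, so (8) implies M-stationarity.

**Definition 4.1.** SOCMPCC is *calm of order $\beta>0$* at $z^*$ if $\Delta_\varepsilon(\rho)=O(\rho^\beta)$ as $\rho\downarrow0$ for some $\varepsilon>0$.

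Equivalently, $z^*$ is a local minimizer of $f+\mu\operatorname{dist}(F(\cdot),D)^\beta$ for some $\mu>0$. Order one is the Clarke calmness of [13, Definition 5.2].

**Theorem 4.2.** *Let $z^*$ be feasible for SOCMPCC. Assume one of the following:*

(i) *$f$ and $F$ are $\alpha$-smooth at $z^*$ for some $\alpha\in(0,1]$, and $\gamma:=\gamma(\nu,\alpha)$;*

(ii) *$f$ and $F$ are affine, no index with $m_i\ge3$ has $G_i(z^*)$ or $H_i(z^*)$ in $\operatorname{bd}\mathcal K_i\setminus\{0\}$, and $\gamma:=1-2^{-\nu}$.*

*If for some $\varepsilon>0$*

$$\liminf_{\rho\downarrow0}\frac{\Delta_\varepsilon(\rho)}{\rho^{\gamma}}=0, \tag{9}$$

*then (8) holds and $z^*$ is M-stationary. In particular, calmness of any order $\beta>\gamma$ suffices.*

*Proof.* Suppose that (8) fails for some critical direction. By Proposition 3.4, $(c,A,T)$ has descent of order $1-2^{-\nu}$. Apply Lemma 3.3 to $f$, $F$ and $D$ at $z^*$, using part (a) under (i) and part (b) under (ii). Since

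$$\frac{1+\alpha(1-2^{-\nu})}{1+\alpha}=\gamma(\nu,\alpha),$$

in both cases there is $\kappa'>0$ with $\Delta_\varepsilon(\rho)\ge\kappa'\rho^\gamma$ for all small $\rho>0$. This contradicts (9). □

Under (ii) with $\nu=0$ we have $\gamma=0$, and (9) holds at every local minimizer by compactness. For affine objectives, the polyhedral result [13, Theorem 5.7(ii)] is thus the first member of the scale $0,\frac12,\frac34,\dots$.

Condition (9) involves the objective. The next theorem gives a condition on the constraints alone, and it needs no extra smoothness of $f$. Let $\mathcal F:=F^{-1}(D)$.

**Theorem 4.3.** *Let $z^*$ be a local minimizer of SOCMPCC, and let $F$ be $\alpha$-smooth at $z^*$. Suppose that for some $L>0$ and $\beta>\gamma(\nu,\alpha)$,*

$$\operatorname{dist}(z,\mathcal F)\le L\operatorname{dist}(F(z),D)^\beta\quad\text{for all }z\text{ near }z^*. \tag{10}$$

*Then (8) holds and $z^*$ is M-stationary.*

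*Proof.* Put $r(d):=\operatorname{dist}(Ad,T)$ and $\sigma:=((1+\alpha)\beta-1)/\alpha$. The assumption on $\beta$ says that $\sigma>1-2^{-\nu}\ge0$. Let $M$ be as in (6), for $\Psi=F$, $C=D$ and $\bar z=z^*$.

We begin with a correction step. Let $s>0$ be small, and let $\|d\|\le2$ and $r(d)\le s$. Define $t$ by $Mt^\alpha=s/2$. By (6),

$$\operatorname{dist}(F(z^*+td),D)\le3Mt^{1+\alpha}.$$

By (10) there is $d'$ with

$$z^*+td'\in\mathcal F,\qquad\|d'-d\|\le L(3M)^\beta t^{(1+\alpha)\beta-1}=L's^\sigma, \tag{11}$$

where $L'$ is independent of $d$ and $s$. For small $s$ we have $\|d'\|\le3$. A second use of (6) then gives

$$r(d')\le Mt^\alpha=s/2. \tag{12}$$

If $r(d)=0$, we may let $s\downarrow0$ in (11). This gives feasible points $z^*+td'$ with $t\downarrow0$ and $d'\to d$. Local optimality yields $\langle c,d\rangle\ge0$.

Now let $\|d\|\le1$ and $r(d)\le\rho$, with $\rho$ small. By (12), the correction step can be repeated with $s=\rho,\rho/2,\rho/4,\dots$. The total displacement is at most $L''\rho^\sigma\le1$, where $L'':=L'/(1-2^{-\sigma})$. So the iterates stay in the ball of radius two and converge to some $d^\infty$ with $r(d^\infty)=0$. Consequently,

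$$\langle c,d\rangle\ge\langle c,d^\infty\rangle-\|c\|L''\rho^\sigma\ge-\|c\|L''\rho^\sigma .$$

Since $\sigma>1-2^{-\nu}$, the triple $(c,A,T)$ does not have descent of order $1-2^{-\nu}$. Proposition 3.4 now gives (8). □

Theorem 4.2 also covers ordinary second-order cone constraints.

**Corollary 4.4.** *Let $z^*$ be feasible for*

$$\min f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le0,\quad G_i(z)\in\mathcal K_i,\quad i=1,\dots,J,$$

*with data that are $\alpha$-smooth at $z^*$. Let $\nu$ count the indices with $m_i\ge3$ and $G_i(z^*)=0$, and define $\Delta_\varepsilon$ by (1) for these constraints. If (9) holds with $\gamma=\gamma(\nu,\alpha)$, then $z^*$ is a Karush–Kuhn–Tucker (KKT) point.*

*Proof.* Introduce variables $y^i\in\mathbb R^{m_i}$, impose $\mathcal K_i\ni G_i(z)\perp y^i\in\mathcal K_i$, and add $\sum_iy_1^i$ to the objective. A constraint violation of at most $\rho$ forces $y_1^i\ge-\rho$. So the function (1) of the new problem at $(z^*,0)$ is at most $\Delta_\varepsilon(\rho)+J\rho$. Since $\gamma<1$, Theorem 4.2(i) applies.

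Stationarity with respect to $y^i$ gives $\lambda_i^H=-e$. By Proposition 2.2, $\lambda_i^G\in-\mathcal K_i$ and $\lambda_i^G\perp G_i(z^*)$. Stationarity with respect to $z$ is then the KKT condition. □

## 5. Sharpness of the exponent and examples

We first show that neither exponent in Theorem 4.2 can be lowered, and that the zero in (9) cannot be replaced by a finite bound. The construction is a chain of degenerate cones, in the spirit of Sturm's examples for linear matrix inequalities [11]; see also [10].

**Theorem 5.1.** *In each of the following classes there is an SOCMPCC with a minimizer that is not M-stationary, although the problem is calm there of the stated order:*

(a) *data with $\alpha$-Hölder derivatives, any $\nu\ge0$ and $\alpha\in(0,1]$, and order $\gamma(\nu,\alpha)$;*

(b) *affine data, any $\nu\ge0$, and order $\gamma(\nu,1)$;*

(c) *affine data as in Theorem 4.2(ii), any $\nu\ge1$, and order $1-2^{-\nu}$.*

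*Proof.* With variables $s_0,\dots,s_\nu\in\mathbb R$ and $y^1,\dots,y^\nu\in\mathbb R^3$, consider

$$\min\ -s_\nu+\sum_{i=1}^\nu y^i_1\quad\text{s.t.}\quad\mathcal K^3\ni(s_{i-1},s_{i-1},s_i)\perp y^i\in\mathcal K^3,\quad i=1,\dots,\nu. \tag{13}$$

For (a) add the constraint $|s_0|^{1+\alpha}\le0$. For (b) add $\mathcal K^3\ni(1,1,s_0)\perp0\in\mathcal K^3$. For (c) add nothing. In each case feasible points have $s_\nu=0$ and $y^i_1\ge0$. Hence the origin is a minimizer, and exactly $\nu$ complementary pairs vanish there.

*Calmness.* Suppose that $(a,a,b)$ is within $\rho$ of a point $(x_1,x_2,x_3)\in\mathcal K^3$. Then

$$x_3^2\le(x_1-x_2)(x_1+x_2)\le4\rho(|a|+\rho),$$

and therefore

$$|b|\le\rho+2\sqrt{\rho(|a|+\rho)}. \tag{14}$$

Consider the points of the unit ball with constraint violation at most $\rho\le1$. They satisfy $|s_0|=O(\rho^{\beta_0})$, where $\beta_0=1/(1+\alpha)$ in (a), $\beta_0=1/2$ in (b) by (14), and $\beta_0=0$ in (c). By (14) and induction, $|s_i|=O(\rho^{\beta_i})$ with $\beta_i=(1+\beta_{i-1})/2$. Since $y_1^i\ge-\rho$, the problem is calm of order

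$$\beta_\nu=1-2^{-\nu}(1-\beta_0).$$

This is the stated order in each case.

*Failure of M-stationarity.* Suppose that an M-multiplier exists. The added constraint contributes nothing to the stationarity equation: in (a) its gradient vanishes, and in (b) its multiplier $\lambda^G$ lies in $\mathbb R(1,-1,0)$ by Proposition 2.2. For $\nu=0$ the equation thus reads $-1=0$.

Let $\nu\ge1$. Differentiation with respect to $y^i$ gives $\lambda_i^H=-e$. Hence $u^i:=\lambda_i^G\in-\mathcal K^3$ by Proposition 2.2. Differentiation with respect to $s_0,\dots,s_\nu$ gives

$$u^1_1+u^1_2=0,\qquad u^i_3+u^{i+1}_1+u^{i+1}_2=0\quad(1\le i<\nu),\qquad u^\nu_3=1 .$$

For $u\in-\mathcal K^3$, the equality $u_1+u_2=0$ forces $u_3=0$. Thus $u^1_3=\dots=u_3^\nu=0$, a contradiction. □

Part (b) also shows that the restriction on boundary points in Theorem 4.2(ii) cannot be dropped.

One might suspect that calmness of an order above the threshold already implies Clarke calmness, at least for the linearized problem. It does not. Even for $\nu=1$, the exact order can be arbitrarily close to one.

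*Example 1 (Theorem 4.2 applies but Clarke calmness fails).* Let $k\ge3$, $z=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^k$ and $Sw:=(w_2,\dots,w_k,0)$. Consider, at $z^*=0$,

$$\min\ -w_k\quad\text{s.t.}\quad\mathcal K^{k+1}\ni(a,w)\perp(b,-Sw)\in\mathcal K^{k+1}.$$

We claim that this problem is calm of order $1-1/k$ and of no higher order.

Let $\|z\|\le1$, and let $(x,y)\in\Omega$ be within $\rho\le1$ of $F(z)$. If $x=0$ or $y=0$, then $|w_k|\le\rho$. Otherwise $y=\tau\hat x$ for some $\tau>0$. Write $x=(x_1,\xi)$ with $\xi\in\mathbb R^k$. Then $\|\xi-w\|\le\rho$ and $\|S\xi-\tau\xi\|\le2\rho$, so

$$\tau|\xi_k|\le2\rho,\qquad|\xi_{j+1}|\le\tau|\xi_j|+2\rho\quad(j<k).$$

If $\tau\ge\rho^{1/k}$, the first inequality gives $|\xi_k|\le2\rho^{1-1/k}$. If $\tau<\rho^{1/k}$, the second inequality and $|\xi_1|\le2$ give $|\xi_k|\le2\rho^{1-1/k}+2k\rho$. Hence $\Delta_1(\rho)=O(\rho^{1-1/k})$.

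For the reverse estimate, fix a small $\delta>0$ and take

$$w=\delta(1,\tau,\dots,\tau^{k-1}),\qquad a=\|w\|,\qquad b=\tau a,\qquad\tau\downarrow0 .$$

Since $((a,w),(b,-\tau w))\in\Omega$, the constraint violation is at most $\delta\tau^k$. The objective value is $-\delta\tau^{k-1}$. This proves the claim.

Thus [13, Theorem 5.3] does not apply. The problem is its own linearization, so the linearized error bound assumed in [4] fails as well, since it would imply Clarke calmness. Theorem 4.2(ii) does apply, because $\nu=1$ and $1-1/k>1/2$.

Finally, take $k\ge5$ and append new variables $(s_0,s_1,y^1)$ subject to the constraint of (13) with $\nu=1$, leaving the objective unchanged. The order of calmness stays the same. Theorem 4.2(ii) still applies, since now $\nu=2$ and $1-1/k>3/4$.

The cone $\nabla F(0)N_D(0)$ is a product. Its new factor contains $(u_1+u_2,u_3,-e)$ for all $u\in-\mathcal K^3$, and hence contains $(-\eta,1,-e)$ for every $\eta>0$. By the proof of Theorem 5.1, it does not contain $(0,1,-e)$. So the cone is not closed, and the asymptotic regularity of [7] fails too.

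*Example 2 (a Hölder but not a Lipschitzian error bound).* For an integer $k\ge2$, the inequalities

$$-z_1\le0,\qquad z_2-z_1^k\le0,\qquad z_1z_2\le0$$

describe $\mathbb R_+\times\mathbb R_-$. Suppose that they are violated by at most $\rho\le1$. If $z_1\le\rho^{1/(k+1)}$, the first two give $z_2\le2\rho^{k/(k+1)}$. Otherwise the third gives $z_2\le\rho^{k/(k+1)}$. So (10) holds at the origin with $\beta=k/(k+1)$, and the points $(t,t^k)$ rule out any larger exponent. Appending $\nu$ constraints $(x^i,y^i)\in\Omega^3$ in new variables does not change this. Taking $k$ large shows that, for $\alpha$-smooth constraints and every $\nu$, the hypothesis of Theorem 4.3 is strictly weaker than the local error bound of [13, Definition 5.4].

Theorem 5.1 settles the exponent for calmness. For the error bound (10), it shows that the threshold is sharp when $\nu=0$. Whether the threshold in Theorem 4.3 can be lowered for $\nu\ge1$ is not decided here.

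## References

[1] K. Bai, J. J. Ye, and J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim., 29 (2019); arXiv:1904.02772.

[2] M. L. Flegel, C. Kanzow, and J. V. Outrata, *Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints*, Set-Valued Anal., 15 (2007), pp. 139–162.

[3] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 898–931.

[4] H. Gfrerer, *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal., 27 (2019); arXiv:1807.08480.

[5] Y.-C. Liang, Y.-W. Liu, G.-H. Lin, and X. Zhu, *New constraint qualifications for mathematical programs with second-order cone complementarity constraints*, J. Optim. Theory Appl., 199 (2023).

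[6] Y.-C. Liang, C.-Y. Zhu, S.-J. Zhang, G.-H. Lin, and X. Zhu, *Augmented Lagrangian method for mathematical programs with second-order cone complementarity constraints*, arXiv:2606.16820, 2026.

[7] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Anal. Optim., 1 (2020).

[8] K. W. Meng and X. Q. Yang, *Optimality conditions via exact penalty functions*, SIAM J. Optim., 20 (2010), pp. 3208–3231.

[9] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[10] B. F. Lourenço, *Amenable cones: error bounds without constraint qualifications*, Math. Program., 186 (2021); arXiv:1712.06221.

[11] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[12] X. Q. Yang and Z. Q. Meng, *Lagrange multipliers and calmness conditions of order p*, Math. Oper. Res., 32 (2007), pp. 95–101.

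[13] J. J. Ye and J. Zhou, *First-order optimality conditions for mathematical programs with second-order cone complementarity constraints*, SIAM J. Optim., 26 (2016), pp. 2820–2846.

[14] J. J. Ye and J. Zhou, *Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems*, Math. Program., 171 (2018); arXiv:1706.04723.
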